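# Polynomial stability of Prony's method on one random generated set for frequencies in a fixed cube

Claude

*Autonomous unpublished manuscript*

The most sample-efficient variant of the sparse FFT of Potts and Volkmer applies Prony's method to $\mathcal O(s)$ consecutive nodes of a rank-1 lattice, whose generating vector is multiplied by one random number. We ask how accurate the samples have to be. For frequencies in $[-N,N]^d\cap\mathbb Z^d$ with fixed $N$, we show that there are supports of size $s$ for which the first $2Ns$ nodes require $s^{c/\log\log s}$ bits per sample, for every multiplier. If the components of the generating vector are drawn independently instead, then logarithmically many bits suffice. More precisely, for every dimension $d$ and every given set of $s$ frequencies in the cube, the Fourier matrix of one random generated set with $\lceil(1+\varepsilon)s\rceil$ nodes has condition number at most $s^C$ with probability at least $1-s^{-\beta}$. The exponent $C$ depends only on $N$, $\varepsilon$ and $\beta$. The power of $s$, the oversampling and the dependence on $N$ are all necessary. As a consequence, for fixed $N$, known sparsity $s$ and coefficients of dynamic range $B$, a Prony-type method recovers the support with high probability from $(d+2)\lceil(1+\varepsilon)s\rceil$ samples with $\mathcal O(\log(sB))$ correct bits each.

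*Keywords and phrases:* sparse fast Fourier transform, Prony's method, generated set, rank-1 lattice, Vandermonde matrix, condition number.

*AMS Mathematics Subject Classification:* 65T40, 15A12, 11B30.

## 1 Introduction

Let $\mathbb T\simeq[0,1)$, $\mathrm e(\theta):=e^{2\pi\mathrm i\theta}$ and $\hat G_N^d:=[-N,N]^d\cap\mathbb Z^d$. We study the reconstruction of trigonometric polynomials

$$p(\boldsymbol x)=\sum_{\boldsymbol k\in I}\hat p_{\boldsymbol k}\,\mathrm e(\boldsymbol k\cdot\boldsymbol x),\qquad I\subset\hat G_N^d,\quad |I|=s,$$

from samples along a generated set $\{\ell\boldsymbol r \bmod \boldsymbol 1:\ell=0,\dots,L-1\}$, $\boldsymbol r\in\mathbb T^d$. The space of these polynomials is denoted by $\Pi_I$. The corresponding Fourier matrix

$$\boldsymbol A(\boldsymbol r,L,I):=\big(\mathrm e(\ell\,\boldsymbol k\cdot\boldsymbol r)\big)_{\ell=0,\dots,L-1;\ \boldsymbol k\in I}$$

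is a Vandermonde matrix with the *phases* $\boldsymbol k\cdot\boldsymbol r\in\mathbb T$. If the phases are distinct, Prony's method determines them from $2s$ exact samples. Its sensitivity to errors is governed by the smallest singular value $\sigma_{\min}$ of this matrix.

Potts and Volkmer [24, Section 2.4] use this in each step of their dimension incremental method and obtain a total of $\mathcal O(ds+dN)$ samples. They build a reconstructing rank-1 lattice with generating vector $\boldsymbol z$ and size $M$, draw a random unit $\sigma$ modulo $M$, and set $\boldsymbol r=\sigma\boldsymbol z/M$. In their tests with random supports, $N=32$ and $L=10s$, double precision is sufficient, and a failed step is repeated with a new $\sigma$. This leads to the question of the present paper. *Does the random multiplier make Prony's method stable for every support in the cube? If not, does any choice of $\boldsymbol r$ achieve this with $L=\mathcal O(s)$?*

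The usual estimates rely on the minimal distance of the phases. The condition number is bounded once $L$ exceeds twice the reciprocal of this distance [21, 20]. Separation is also the basis of the results for generated sets in [11] and for interpolation at random roots of unity in [6]. However, the minimal distance may be of order $s^{-2}$. Such arguments therefore need $L\gtrsim s^2$, and for $L=\mathcal O(s)$ they only bound the condition number by $s^{\mathcal O(s)}$. The proof of [3, Theorem 1], in the version of May 2025, asserts $\sigma_{\min}^2\ge L/2$ for $L$ slightly superlinear in $s$. That step uses a variance bound for one fixed vector, and it fails for the index set of Example 3.3 below.

Estimates for clustered phases are given in [19, 17], but they require control of the clusters. For the phases $\boldsymbol k\cdot\boldsymbol r$, this is the maximum load problem of linear hashing. For arbitrary integer frequencies, the expected largest number of phases in an arc of length $1/s$ is at most $s^{1/3+o(1)}$ [16, 15], and it can be as large as $s^{c/\log\log s}$ [1]. The optimal order $\log s/\log\log s$ is known for random linear maps over $\mathbb F_2$ [10] and for simple tabulation with a bounded number of characters [23]. Neither result covers our setting, where $d$ is unbounded and the frequencies may satisfy many linear relations.

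Other sampling schemes avoid the problem at a price. The sparse FFTs in [13, 12, 8] use many short lattices or progressions, and their sample bounds carry logarithmic factors. The well-conditioned sets of $\mathcal O(s)$ nodes in [2] are selected using knowledge of $I$, and they lack the structure that Prony's method needs.

We answer the first part of the question in the negative (Theorem 3.2). Our main result, Theorem 2.7, answers the second part. For $\boldsymbol r$ uniformly distributed in $\mathbb T^d$ and every given $I\subset\hat G_N^d$, we have

$$\mathbb P\Big(\sigma_{\min}\big(\boldsymbol A(\boldsymbol r,\lceil(1+\varepsilon)s\rceil,I)\big)\ge s^{-C}\Big)\ge1-s^{-\beta},\qquad C=C(N,\varepsilon,\beta).$$

The key is a structure theorem for arbitrary subsets $I$ of the cube. Up to a polynomially small fraction of exceptions, the span of a small multiple of $\log s$ elements of $I$ meets $I$ only in independent lines, after a subspace of bounded dimension has been factored out. This is in the spirit of Odlyzko's theorem on random $\pm1$ vectors [22]. It allows us to compute moments of logarithmic order almost as if the phases were independent.

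In Sections 2.1 and 2.2, we prove the structure theorem. As a by-product, we bound the aliasing multiplicity of a random rank-1 lattice of prime size $M\ge s$ by $\mathcal O(\log s/\log\log s)$ for fixed $N$. Section 2.3 treats the distribution of the phases, Section 2.4 the smallest singular value, and Section 2.5 the reconstruction for unknown $I$. Section 3 contains the lower bounds, and Section 4 a summary.

## 2 Sampling along a random generated set

Throughout, $q:=2N+1$, logarithms are natural, and $|\theta|_{\mathbb T}$ is the distance from $\theta$ to the nearest integer. No constant depends on $d$ or $I$. We use two elementary facts.

First, a subspace of dimension $n$ contains at most $q^n$ points of $\hat G_N^d$, since it projects injectively onto $n$ suitable coordinates.

Second, let $\boldsymbol r$ be uniform in $\mathbb T^d$, and let $\boldsymbol k\in\mathbb Z^d$ lie outside the span of a set $S\subset\mathbb Z^d$. Then $\boldsymbol k\cdot\boldsymbol r$ is uniform in $\mathbb T$ and independent of $(\boldsymbol h\cdot\boldsymbol r)_{\boldsymbol h\in S}$. To see this, translate $\boldsymbol r$ along a direction that is orthogonal to $S$ but not to $\boldsymbol k$. In particular, linearly independent frequencies have independent uniform phases.

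### 2.1 Linear equations within a frequency index set

Subsets of discrete cubes have polynomially fewer additive quadruples than arithmetic progressions of the same size. This is proved by induction over the coordinates in [14, 5]. We follow the same strategy, but we need arbitrary coefficients and a saving that grows with the length of the equation.

For a discrete random variable $Y$, let $H(Y)$ be its entropy and $\delta(Y):=1-\max_y\mathbb P(Y=y)$. If $Y$ takes at most $n$ values and $\delta=\delta(Y)$, then

$$\max\{\delta,\ \delta\log(1/\delta)\}\le H(Y)\le\delta\log(en/\delta).\tag{2.1}$$

The Kolmogorov–Rogozin inequality [25] states that independent real random variables $Y_i'$ with finitely many values satisfy

$$\max_y\mathbb P\Big(\sum_iY_i'=y\Big)\le C_0\Big(\sum_i\delta(Y_i')\Big)^{-1/2}\tag{2.2}$$

with an absolute constant $C_0$.

We call $Y=(Y_1,\dots,Y_u)$ *admissible* if each $Y_i$ takes at most $q$ real values and $Y_1+\dots+Y_u$ is constant. We write $\Sigma(Y):=\sum_iH(Y_i)$.

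**Lemma 2.1.** *(i) There is $\gamma=\gamma(q)\in(0,1)$ such that $H(Y)\le\frac{2-\gamma}3\Sigma(Y)$ for all admissible $Y$ of length $3$.*

*(ii) For every $b\ge1$, there is $u=u(q,b)\ge4b$ such that $H(Y)\le(1-b/u)\Sigma(Y)$ for all admissible $Y$ of length $u$.*

*Proof.* Let $Y$ be admissible of length $u$, let $y^*$ be its most likely value, and put $\delta:=\delta(Y)$. Every other value of $Y$ differs from $y^*$ in at least two components, so $\sum_i\mathbb P(Y_i\ne y_i^*)\ge2\delta$. Each value of $Y_i$ other than $y_i^*$ has probability at most $\delta$. Hence $\Sigma(Y)\ge2\delta\log(1/\delta)$, and (2.1) gives

$$H(Y)\le\tfrac12\Sigma(Y)+(1+u\log q)\,\delta(Y).\tag{2.3}$$

(i) Put $\delta_0:=\exp(-5(1+3\log q))$. For $\delta\le\delta_0$, the last term in (2.3) is at most $\Sigma(Y)/10$, so $H(Y)\le\frac35\Sigma(Y)$.

For the remaining case, label the values of each $Y_i$ by $1,\dots,q$. Finitely many subsets of $\{1,\dots,q\}^3$ occur as supports of admissible vectors, and every distribution on such a subset again belongs to an admissible vector. Those with $\delta\ge\delta_0$ form a compact set, on which $H/\Sigma$ is continuous.

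Since $H(Y)=H(Y_i,Y_l)\le H(Y_i)+H(Y_l)$ for $i\ne l$, we have $H/\Sigma\le2/3$. Equality would make the $Y_i$ pairwise independent. Then $\sum_i\operatorname{Var}Y_i=\operatorname{Var}\sum_iY_i=0$, contrary to $\delta\ge\delta_0$. Thus the maximum is less than $2/3$.

(ii) Put $u_1:=\lceil4b\rceil$ and $\delta_*:=\exp(-4(1+u_1\log q))$, and let $u\ge u_1$. With $h:=\Sigma(Y)/u$ and $\tau:=\Sigma(Y)-H(Y)$, we have to show $\tau\ge bh$.

Suppose first that $\delta(Y_i)\le\delta_*$ for all $i$. Let $S$ consist of the $u_1$ indices of largest entropy. Conditionally on $Y_{S^c}$, the vector $Y_S$ is admissible. The average of its conditional value of $\delta$ is at most $\sum_{i\in S}\delta(Y_i)$, since this bounds the probability that some component differs from its most likely value. Averaging (2.3) and using (2.1), we obtain

$$H(Y_S\mid Y_{S^c})\le\tfrac12\sum_{i\in S}H(Y_i)+(1+u_1\log q)\sum_{i\in S}\delta(Y_i)\le\tfrac34\sum_{i\in S}H(Y_i).$$

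Therefore $\tau\ge\frac14\sum_{i\in S}H(Y_i)\ge bh$.

Now suppose that $\delta(Y_i)>\delta_*$ for some $i$. As $Y_i$ is determined by the other components, $\tau\ge H(Y_i)\ge\delta_*$. So we may assume $h>\delta_*/b$. From (2.1) and $\log x\le\sqrt x$, we get $H(Y_l)^2\le eq\,\delta(Y_l)$ for all $l$, and thus $\sum_l\delta(Y_l)\ge uh^2/(eq)$.

The number $\tau$ is the relative entropy of the law of $Y$ with respect to the product of its marginals. It is therefore at least the negative logarithm of the product measure of the support of $Y$. By (2.2),

$$\tau\ge\tfrac12\log\frac{u\,\delta_*^2}{eq\,b^2}-\log C_0 .$$

For $u$ large in terms of $q$ and $b$, this exceeds $b\log q\ge bh$. ∎

**Corollary 2.2.** *Let $I\subset\hat G_N^d$, $|I|=s$, $c_1,\dots,c_u\in\mathbb R\setminus\{0\}$ and $\boldsymbol w\in\mathbb R^d$. The equation $c_1\boldsymbol k_1+\dots+c_u\boldsymbol k_u=\boldsymbol w$ has at most $s^{2-\gamma}$ solutions in $I^u$ if $u=3$, and at most $s^{u-b}$ solutions if $u=u(q,b)$.*

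*Proof.* Let $X=(X_1,\dots,X_u)$ be a uniformly distributed solution. Write $X^t$ for the vector of the $t$-th coordinates and $X^{<t}$ for all earlier coordinates. Given $X^{<t}$, the vector $(c_iX_i^t)_i$ is admissible. If $\alpha$ denotes the factor in Lemma 2.1, the chain rule yields

$$H(X)=\sum_{t=1}^dH(X^t\mid X^{<t})\le\alpha\sum_{i=1}^u\sum_{t=1}^dH(X_i^t\mid X_i^{<t})=\alpha\sum_{i=1}^uH(X_i)\le\alpha u\log s.\qquad∎$$

### 2.2 Subspaces spanned by frequencies

We call a set $T\subset\hat G_N^d$ a *$K$-book* if there are a subspace $W$ with $\dim W\le K$ and vectors $\boldsymbol v_1,\dots,\boldsymbol v_n$, linearly independent modulo $W$, such that

$$T\subset W\cup\bigcup_{i=1}^n(W+\mathbb R\boldsymbol v_i).$$

The subspaces $W+\mathbb R\boldsymbol v_i$ are the *pages*. Each page, and $W$ itself, contains at most $Q:=q^{K+1}$ points of the cube. Points outside $W$ from distinct pages are linearly independent. This gives three properties of a $K$-book $T$.

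- **(B1)** If $T$ has rank at most $j$, $j\ge1$, then $|T|\le Qj$.
- **(B2)** If $\boldsymbol 0\notin T$, then $T$ is a union of at most $2Q$ linearly independent sets.
- **(B3)** If every entry of a $j$-tuple from $T$ lies in the span of the other entries, then the tuple has rank at most $K+j/2$. Indeed, no page can contain exactly one of the entries outside $W$.

Given $I$ and $K$, a tuple $X$ of elements of $I$ is *tame* if $I\cap\operatorname{span}X$ is a $K$-book, and *wild* otherwise. This depends only on the span. If $X$ is wild and $\operatorname{span}X\subset\operatorname{span}X'$, then $X'$ is wild.

**Theorem 2.3.** *For $N\in\mathbb N$ and $\beta\ge1$, there are $K\in\mathbb N$ and $C_1\ge1$ such that for all $d,u\in\mathbb N$ and all $I\subset\hat G_N^d$ with $|I|=s$, at most $C_1^u\,s^{u-\beta}$ tuples in $I^u$ are wild.*

*Proof.* Put $U:=u(q,\beta+1)-1$, $R:=\lceil\beta/\gamma\rceil$ and $K:=RU$. We first treat linearly independent tuples $X=(X_1,\dots,X_u)$. For disjoint $S,\mathcal B\subset\{1,\dots,u\}$, we say that $X_S$ is *linked over* $X_{\mathcal B}$ if $X_{S\cup\mathcal B}$ is independent and some $\boldsymbol k\in I$ satisfies

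$$\boldsymbol k=\sum_{i\in S\cup\mathcal B}c_iX_i,\qquad c_i\ne0\ \text{ for all }i\in S.\tag{2.4}$$

*Counting linked tuples.* Fix an independent tuple $X_{\mathcal B}$, and let $n:=|\mathcal B|$ and $v:=|S|$ with $2\le v\le U$. Fix $n$ coordinates on which $X_{\mathcal B}$ forms a nonsingular matrix. For each linked $X_S$, these can be extended by $v$ coordinates on which, altogether, $X_{S\cup\mathcal B}$ is nonsingular.

The coefficients $c_i$ are determined by the entries of $X_{S\cup\mathcal B}$ and $\boldsymbol k$ in these $n+v$ coordinates. Only the values of the entries matter, not the positions of the added coordinates. Since $n^2$ entries are fixed, at most

$$(n+v+1)(n+v)-n^2\le(2U+1)u$$

entries are free. So at most $q^{(2U+1)u}$ coefficient vectors occur.

For each of them, (2.4) is an equation in the $v+1$ unknowns $\boldsymbol k$ and $X_i$, $i\in S$. We apply Corollary 2.2, either after fixing all but three unknowns or directly. The number of tuples $X_S$ linked over $X_{\mathcal B}$ is thus at most

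$$q^{(2U+1)u}s^{v-\gamma}\quad\text{for }2\le v\le U,\qquad\text{and}\qquad q^{(2U+1)u}s^{U-\beta}\quad\text{for }v=U.\tag{2.5}$$

*Finding linked subtuples.* Let $X$ be independent and wild. For every $\mathcal B$ with $|\mathcal B|\le K$, some $\boldsymbol k\in I\cap\operatorname{span}X$ involves at least two of the vectors $X_i$, $i\notin\mathcal B$. Otherwise $I\cap\operatorname{span}X$ would be a $K$-book with $W=\operatorname{span}X_{\mathcal B}$.

Starting from $\mathcal B=\emptyset$, choose such a $\boldsymbol k$, and let $S$ be the set of indices outside $\mathcal B$ that it involves. If $|S|\ge U$, stop. Otherwise add $S$ to $\mathcal B$ and repeat, for at most $R$ rounds. One of the following cases results.

1. For some $S$ with $|S|=U$, the tuple $X_S$ is linked over $X_{S^c}$.
2. There are disjoint sets $S_1,\dots,S_R$ with $2\le|S_i|<U$ such that each $X_{S_i}$ is linked over $X_{S_1\cup\dots\cup S_{i-1}}$.

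By (2.5), case 1 occurs for at most $2^uq^{(2U+1)u}s^{u-\beta}$ tuples. Choosing $X_{S_1},\dots,X_{S_R}$ successively, we see that case 2 occurs for at most $(R+1)^uq^{(2U+1)Ru}s^{u-R\gamma}$ tuples. Hence at most $C^us^{u-\beta}$ independent tuples are wild, where $C=C(N,\beta)$.

An arbitrary wild tuple contains a basis of its span, which is also wild. Summing over the positions of this basis gives the assertion with $C_1:=1+C$. ∎

The following consequence for rank-1 lattices is not needed later.

**Corollary 2.4.** *Let $I\subset\hat G_N^d$, $|I|=s\ge3$ and $\beta\ge1$. Let $M\ge s$ be prime, and let $\boldsymbol z$ be uniform in $\{0,\dots,M-1\}^d$. With probability at least $1-s^{-\beta}$, each residue modulo $M$ equals $\boldsymbol k\cdot\boldsymbol z$ for at most $C(N,\beta)\log s/\log\log s$ frequencies $\boldsymbol k\in I$.*

*Proof.* We may assume that $s$, and hence $M$, is large. For $M>(2u+1)^{qu}$, the pigeonhole principle provides a unit that dilates any $qu$ given residues into $(-\frac M{2u},\frac M{2u})$. A sum of $u$ such numbers that is constant modulo $M$ is constant. Hence Lemma 2.1 holds over $\mathbb F_M$, and so do Corollary 2.2 and Theorem 2.3, with the same proofs.

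Apply the theorem with exponent $\beta+2$ to $I\times\{1\}$. Let $T_y$ consist of the points $(\boldsymbol k,1)$ with $\boldsymbol k\cdot\boldsymbol z\equiv y$. An independent set of $\rho\ge1$ points lies in a common $T_y$ with probability $M^{1-\rho}\le s^{1-\rho}$. So some $T_y$ has a wild basis with probability at most $e^{C_1}s^{-\beta-1}$, and some $T_y$ has rank at least $\rho$ with probability at most $s/\rho!$. Choose the least $\rho$ with $\rho!\ge s^{\beta+2}$ and use (B1). ∎

### 2.3 Distribution of the phases

To reach an oversampling factor close to one, we need the number of phases in an arc of length about $(\log s)/s$ up to a factor $1+\varepsilon$.

**Theorem 2.5.** *For $N\in\mathbb N$, $\varepsilon\in(0,1)$ and $\beta\ge1$, there are constants $C_2,s_0$ and, for each $s\ge s_0$, a number $\mu\in[C_2^{-1}\log s,\,C_2\log s]$ with the following property. Let $I\subset\hat G_N^d\setminus\{\boldsymbol 0\}$ with $|I|=s$, let $\mathcal A\subset\mathbb T$ be an arc of length $\mu/s$, and let $\boldsymbol r$ be uniform in $\mathbb T^d$. Then, with probability at least $1-2s^{-\beta}$, the set*

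$$T:=\{\boldsymbol k\in I:\boldsymbol k\cdot\boldsymbol r\in\mathcal A\}$$

*satisfies $\big||T|-\mu\big|<\varepsilon\mu$ and is a union of at most $C_2$ linearly independent sets.*

*Proof.* Take $K$ and $C_1$ from Theorem 2.3 for the exponent $\beta':=17\beta+1$. Put $\lambda:=(3eQC_1^2/\varepsilon)^8$, and let $j$ be the least even integer with $\lambda^j\ge s^{8\beta}$. Set $\mu:=\lambda j$ and $\eta:=\mu/s$. For large $s$, we have $j\ge4K$ and $\eta<1$. Note that

$$\sum_{\rho=0}^j\frac{\mu^\rho}{\rho!}\le(e\lambda)^j.\tag{2.6}$$

Let $\Omega$ be the event that all tuples from $T$ of length at most $j$ are tame. If $\Omega$ fails, then $T$ contains an independent wild set of some size $\rho\le j$. Therefore

$$\mathbb P(\Omega^c)\le\sum_{\rho\le j}\frac{C_1^\rho s^{\rho-\beta'}}{\rho!}\,\eta^\rho\le\lambda^{2j}s^{-\beta'}.\tag{2.7}$$

For $X\in I^j$, put $\pi_X:=\prod_{i=1}^j(\mathbf 1_{X_i\in T}-\eta)$, so that $(|T|-\mu)^j=\sum_X\pi_X$. Let $\Omega_X:=\Omega^c$ if $X$ is tame, and $\Omega_X:=\Omega$ if $X$ is wild. Then

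$$\mathbb E\big[\mathbf 1_\Omega(|T|-\mu)^j\big]\le\sum_{X\text{ tame}}|\mathbb E\pi_X|+\sum_{X\in I^j}\mathbb E\big[\mathbf 1_{\Omega_X}|\pi_X|\big]=:E_1+E_2.$$

*The term $E_1$.* If an entry of $X$ is outside the span of the others, then $\mathbb E\pi_X=0$. By (B3), only ranks $\rho\le K+j/2\le3j/4$ contribute. Keeping only the factors that belong to a basis shows $|\mathbb E\pi_X|\le(2\eta)^\rho$. By (B1), there are at most $\binom j\rho s^\rho(Qj)^{j-\rho}$ tame tuples of rank $\rho$. Thus

$$E_1\le(4Qj)^j\lambda^{3j/4}\le(\varepsilon\mu)^j\lambda^{-j/8}.$$

*The term $E_2$.* Expanding the bound $|\pi_X|\le\prod_i(\mathbf 1_{X_i\in T}+\eta)$ gives

$$E_2\le\sum_{S\subset\{1,\dots,j\}}\ \sum_{X\in I^j}\eta^{j-|S|}\,\mathbb P\big(\{X_S\subset T\}\cap\Omega_X\big).$$

In every nonzero term, $X_S$ is tame. This is inherited from $X$ if $X$ is tame, and it follows from the definition of $\Omega$ otherwise. Let $S'\subset S$ index a basis of $\operatorname{span}X_S$, and put $a:=|S\setminus S'|$.

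On the event $\{X_S\subset T\}\cap\Omega_X$, there is a set $Y\subset T$ of some size $\rho\le j$ such that

$$(X_{S'},Y)\ \text{ is independent}\qquad\text{and}\qquad(X_{S'},X_{S^c},Y)\ \text{ is wild}.$$

If $X$ is wild, take $Y=\emptyset$. If $X$ is tame, then $T$ contains a wild tuple of length at most $j$, and we take a maximal subset of it that is independent modulo $\operatorname{span}X_{S'}$.

We now take a union bound over $Y$. Fix $S'$, $S$ and $\rho$. By Theorem 2.3, there are at most $C_1^{2j}s^{j-a+\rho-\beta'}/\rho!$ choices of $X_{S'}$, $X_{S^c}$ and the unordered set $Y$. By (B1), there are at most $(Qj)^a$ choices of $X_{S\setminus S'}$. The probability that $X_{S'}$ and $Y$ lie in $T$ is $\eta^{|S'|+\rho}$. There are $3^j$ pairs $(S',S)$, so (2.6) yields

$$E_2\le\sum_{S'\subset S}\ \sum_{\rho\le j}C_1^{2j}(Qj)^a\mu^{j-a}\frac{\mu^\rho}{\rho!}\,s^{-\beta'}\le(3eQC_1^2\lambda\mu)^js^{-\beta'}\le(\varepsilon\mu)^j\lambda^{2j}s^{-\beta'}.$$

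We combine these bounds with Markov's inequality and (2.7). Since $s^{8\beta}\le\lambda^j\le\lambda^2s^{8\beta}$, the probability that $\Omega$ fails or $\big||T|-\mu\big|\ge\varepsilon\mu$ is at most

$$\lambda^{-j/8}+2\lambda^{2j}s^{-\beta'}\le s^{-\beta}+2\lambda^4s^{-\beta-1}\le2s^{-\beta}$$

for large $s$. Outside this event, $T$ splits into at most $\lceil2\lambda\rceil$ sets of size at most $j$. Each of them is a $K$-book, and (B2) completes the proof. ∎

### 2.4 The smallest singular value for a given frequency index set

We need the following consequence of Hilbert's inequality [21], see also [20]. A Vandermonde matrix with $n$ rows, whose phases have mutual distances at least $\Delta$ in $\mathbb T$, satisfies

$$\sigma_{\min}^2\ge n-1-1/\Delta.\tag{2.8}$$

The next lemma multiplies interpolants for separated subsets, a technique taken from [19, 17].

**Lemma 2.6.** *Let $0<\Delta\le\varepsilon\le1/4$. Let $\theta_1,\dots,\theta_s\in\mathbb T$ be distinct, with at most $m\in\mathbb N$ of them in any closed arc of length $\Delta$. If $L>(1+4\varepsilon)m/\Delta$, then for all $\boldsymbol c\in\mathbb C^s$ and all $k$,*

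$$|c_k|\le\varepsilon^{-3m}\,\Psi_k\max_{0\le\ell<L}\Big|\sum_{h=1}^sc_h\,\mathrm e(\ell\theta_h)\Big|,\qquad\Psi_k:=\prod_{h:\ 0<|\theta_h-\theta_k|_{\mathbb T}\le\Delta}\frac\Delta{|\theta_h-\theta_k|_{\mathbb T}}.$$

*Proof.* It suffices to find $g(\theta)=\sum_{\ell=0}^{L-1}g_\ell\,\mathrm e(\ell\theta)$ that equals $1$ at $\theta_k$, vanishes at all other $\theta_h$, and satisfies $\|g\|:=\sum_\ell|g_\ell|\le\varepsilon^{-3m}\Psi_k$. This norm is submultiplicative. Put $a:=\lfloor\varepsilon/\Delta\rfloor\ge\varepsilon/(2\Delta)$.

For each of the at most $2m$ indices $h$ that occur in $\Psi_k$, we use the factor

$$\frac{\mathrm e(a\theta)-\mathrm e(a\theta_h)}{\mathrm e(a\theta_k)-\mathrm e(a\theta_h)}.$$

It has degree $a$ and norm $1/\sin(\pi a|\theta_h-\theta_k|_{\mathbb T})\le\varepsilon^{-1}\Delta/|\theta_h-\theta_k|_{\mathbb T}$.

Number the remaining phases in increasing order within $(\theta_k+\Delta,\,\theta_k+1-\Delta)$, and sort them into $m$ classes by their number modulo $m$. Each class together with $\theta_k$ is $\Delta$-separated. Apply (2.8) with $n:=\lceil1/\Delta\rceil+1+a\le2/\Delta$. We obtain a polynomial of degree less than $n$ that vanishes on the class, equals $1$ at $\theta_k$, and has a coefficient vector of Euclidean norm at most $a^{-1/2}$. Its norm is at most $\sqrt{n/a}\le2/\sqrt\varepsilon\le1/\varepsilon$.

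The product $g$ of all these factors has the required values and norm. Its degree is at most $2ma+m(1/\Delta+1+a)\le(1+4\varepsilon)m/\Delta$. ∎

**Theorem 2.7.** *For $N\in\mathbb N$, $\varepsilon\in(0,1]$ and $\beta\ge1$, there is a constant $C=C(N,\varepsilon,\beta)$ with the following property. Let $d\in\mathbb N$, $I\subset\hat G_N^d$, $|I|=s\ge2$ and $L=\lceil(1+\varepsilon)s\rceil$, and let $\boldsymbol r$ be uniform in $\mathbb T^d$. Then, with probability at least $1-s^{-\beta}$, the matrix $\boldsymbol A=\boldsymbol A(\boldsymbol r,L,I)$ satisfies*

$$\sigma_{\min}(\boldsymbol A)\ge s^{-C}\qquad\text{and}\qquad\operatorname{cond}_2(\boldsymbol A)\le s^C.$$

*Proof.* Since $\|\boldsymbol A\|_2\le\sqrt{Ls}\le2s$, it suffices to prove $\|\boldsymbol c\|_\infty\le s^C\|\boldsymbol A\boldsymbol c\|_\infty$ for all $\boldsymbol c$.

With probability at least $1-s^{-\beta}$, the phases are $s^{-\beta-2}$-separated. Lagrange interpolation then gives the inequality with the factor $s^{(\beta+2)s}$. This settles bounded $s$, so we may assume that $s$ is large.

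Let $y\in\mathbb T$ be uniform and independent of $\boldsymbol r$, and put $\theta_{\boldsymbol k}:=\boldsymbol k\cdot\boldsymbol r+y$. These phases are almost surely distinct, and the shift only multiplies the rows of $\boldsymbol A$ by unimodular numbers. We apply Theorem 2.5, with the parameters $\varepsilon':=\varepsilon/7$ and $\beta+2$, to the set $I\times\{1\}$ and the arcs $[i/s,(i+\mu)/s]$, $i=0,\dots,s-1$.

Every closed arc of length $\Delta:=(\mu-1)/s$ lies in one of these arcs. So, except with probability $2s^{-\beta-1}$, every such arc contains at most $m:=\lfloor(1+\varepsilon')\mu\rfloor$ phases, and the corresponding frequencies form at most $C_2$ affinely independent sets. For large $s$,

$$(1+4\varepsilon')\frac m\Delta\le(1+6\varepsilon')\frac\mu{\mu-1}\,s<L.$$

Thus Lemma 2.6 applies with $\varepsilon'$. As $m=\mathcal O(\log s)$, it remains to bound the products $\Psi_{\boldsymbol k}$ by a power of $s$.

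Let $\psi(\theta):=(\Delta/|\theta|_{\mathbb T})^{1/2}$ for $0<|\theta|_{\mathbb T}\le\Delta$, and $\psi(\theta):=0$ otherwise. Then $\int_{\mathbb T}\psi=4\Delta$. For $\boldsymbol k\in I$, call $S\subset I\setminus\{\boldsymbol k\}$ *free* if the vectors $\boldsymbol h-\boldsymbol k$, $\boldsymbol h\in S$, are linearly independent. Define

$$F_{\boldsymbol k}:=\sum_{S\text{ free}}\ \prod_{\boldsymbol h\in S}\psi\big((\boldsymbol h-\boldsymbol k)\cdot\boldsymbol r\big)\ge1.$$

The factors of each product are independent, so $\mathbb EF_{\boldsymbol k}\le(1+4\Delta)^s\le e^{4\mu}$. Except with probability $s^{-\beta-1}$, we therefore have $F_{\boldsymbol k}\le e^{4\mu}s^{\beta+2}$ for all $\boldsymbol k\in I$.

An affinely independent subset of $I\setminus\{\boldsymbol k\}$ becomes free after removing at most one element, and singletons are free. The phases that occur in $\Psi_{\boldsymbol k}$ lie in two arcs of length $\Delta$. Their frequencies thus split into at most $4C_2$ free sets, and

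$$\Psi_{\boldsymbol k}\le F_{\boldsymbol k}^{8C_2}\le s^{8C_2(4C_2+\beta+2)}.$$

The total failure probability is at most $3s^{-\beta-1}\le s^{-\beta}$. ∎

**Remark 2.8.** The theorem carries over to the first $L$ nodes of a rank-1 lattice of any size $M\ge8\pi dNs^{C+3/2}$ with a uniformly random generating vector $\boldsymbol z$. Indeed, write $\boldsymbol z=\lfloor M\boldsymbol r\rfloor$ componentwise. Replacing $\boldsymbol r$ by $\boldsymbol z/M$ changes each entry of $\boldsymbol A$ by at most $2\pi LdN/M$. If $C$ is enlarged so that $\sigma_{\min}(\boldsymbol A)\ge\sqrt L\,s^{-C}$, the lower bound is at most halved.

### 2.5 Reconstruction for an unknown frequency index set

#### 2.5.1 The method

Algorithm 1 combines the matrix pencil method [9] with shifted copies of the generated set, from which the frequencies are read off component by component as in [18, 4]. These ingredients are known. What Theorem 2.7 adds is a guarantee for every support. We write $\boldsymbol e_1,\dots,\boldsymbol e_d$ for the unit vectors and put $\boldsymbol e_0:=\boldsymbol 0$.

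---

**Algorithm 1** Prony-type reconstruction along a random generated set.

*Input:* refinement $N$, sparsity $s=|I|$, parameter $\varepsilon\in(0,1]$, perturbed values $\tilde p$ of $p$.

**(step 1)** Set $L:=\lceil(1+\varepsilon)s\rceil$ and draw $\boldsymbol r\in\mathbb T^d$ uniformly. Form $\tilde{\boldsymbol H}_i:=\big(\tilde p((a+b+i)\boldsymbol r)\big)_{a,b=0}^{L-1}$ for $i=0,1$.

**(step 2)** Let $\boldsymbol U,\boldsymbol V\in\mathbb C^{L\times s}$ hold the leading left and right singular vectors of $\tilde{\boldsymbol H}_0$, and set $\tilde{\boldsymbol G}_i:=\boldsymbol U^*\tilde{\boldsymbol H}_i\boldsymbol V$. Compute the eigenvalues of $\tilde{\boldsymbol S}:=\tilde{\boldsymbol G}_1\tilde{\boldsymbol G}_0^{-1}$ and scale them to modulus one, which gives $\tilde\omega_1,\dots,\tilde\omega_s$.

**(step 3)** Set $\tilde{\boldsymbol A}:=(\tilde\omega_n^\ell)_{\ell=0,\dots,L-1;\ n=1,\dots,s}$. For $t=0,\dots,d$, compute $\tilde{\boldsymbol c}^{(t)}:=\tilde{\boldsymbol A}^\dagger\big(\tilde p(\ell\boldsymbol r+\boldsymbol e_t/q)\big)_{\ell=0}^{L-1}$.

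**(step 4)** For $n=1,\dots,s$ and $t=1,\dots,d$, let the $t$-th component of the $n$-th frequency be the number $k_t\in\hat G_N^1$ that minimizes $|\tilde c_n^{(t)}-\tilde c_n^{(0)}\mathrm e(k_t/q)|$.

*Output:* the $s$ frequencies and the coefficients $\tilde{\boldsymbol c}^{(0)}$.

---

In a dimension increment step of [24], a finite candidate set $J\supset I$ is available, and the shifts are not needed. The *candidate version* of Algorithm 1 computes only $\tilde{\boldsymbol c}^{(0)}$. It assigns to $\tilde\omega_n$ the frequency $\boldsymbol k\in J$ for which $\mathrm e(\boldsymbol k\cdot\boldsymbol r)$ is nearest.

#### 2.5.2 Successful detection

**Theorem 2.9.** *For $N\in\mathbb N$, $\varepsilon\in(0,1]$ and $\beta\ge1$, there is a constant $C=C(N,\varepsilon,\beta)$ such that for each $I\subset\hat G_N^d$ with $|I|=s\ge2$, the following holds with probability at least $1-s^{-\beta}$. Let $p\in\Pi_I$ satisfy $1\le|\hat p_{\boldsymbol k}|\le B$ for all $\boldsymbol k\in I$, and let all sampling errors have modulus at most $\nu\le(sB)^{-C}$. Then Algorithm 1, run in exact arithmetic, returns $I$, and its coefficients have an $\ell_2$ error of at most $(sB)^C\nu$.*

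*For a given finite set $J$ with $I\subset J\subset\mathbb Z^d$, the same holds for the candidate version with probability at least $1-2s^{-\beta}$, provided that $\nu\le(|J|B)^{-C}$.*

*Proof.* On the event of Theorem 2.7, the number $P:=\max\{2s,\,q,\,B,\,1/\sigma_{\min}(\boldsymbol A)\}$ is bounded by a fixed power of $sB$. So we may assume $\nu\le P^{-27}$. All matrix norms below are spectral norms.

Put $\omega_{\boldsymbol k}:=\mathrm e(\boldsymbol k\cdot\boldsymbol r)$, $\boldsymbol Z:=\operatorname{diag}(\omega_{\boldsymbol k})$ and $\boldsymbol D:=\operatorname{diag}(\hat p_{\boldsymbol k})$. The unperturbed Hankel matrices are $\boldsymbol H_i=\boldsymbol A\boldsymbol Z^i\boldsymbol D\boldsymbol A^\top$. We have $\|\tilde{\boldsymbol H}_i-\boldsymbol H_i\|\le P\nu$, and the $s$-th singular value of $\boldsymbol H_0$ is at least $P^{-2}$. Set $\boldsymbol G_i:=\boldsymbol U^*\boldsymbol H_i\boldsymbol V$. By Weyl's inequality, both $\tilde{\boldsymbol G}_0$ and $\boldsymbol G_0$ have smallest singular value at least $P^{-2}-2P\nu\ge P^{-3}$.

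With $\boldsymbol T:=\boldsymbol U^*\boldsymbol A$, we have $\boldsymbol G_i=\boldsymbol T\boldsymbol Z^i\boldsymbol D\boldsymbol A^\top\boldsymbol V$. Hence $\|\boldsymbol T\|\le P$, $\|\boldsymbol T^{-1}\|\le P^5$ and $\boldsymbol S:=\boldsymbol G_1\boldsymbol G_0^{-1}=\boldsymbol T\boldsymbol Z\boldsymbol T^{-1}$. The identity

$$\tilde{\boldsymbol S}-\boldsymbol S=\big((\tilde{\boldsymbol G}_1-\boldsymbol G_1)-\boldsymbol S(\tilde{\boldsymbol G}_0-\boldsymbol G_0)\big)\tilde{\boldsymbol G}_0^{-1}$$

gives $\|\tilde{\boldsymbol S}-\boldsymbol S\|\le P^{11}\nu$, and thus $\|\boldsymbol T^{-1}\tilde{\boldsymbol S}\boldsymbol T-\boldsymbol Z\|\le P^{17}\nu$.

Two columns of $\boldsymbol A$ have distance at least $1/P$ and at most $L^{3/2}|\omega_{\boldsymbol k}-\omega_{\boldsymbol h}|$, so $|\omega_{\boldsymbol k}-\omega_{\boldsymbol h}|\ge P^{-3}$. The discs of radius $P^{17}\nu$ around the $\omega_{\boldsymbol k}$ are therefore disjoint. By the Bauer–Fike theorem and the continuity of the spectrum, each contains exactly one eigenvalue of $\tilde{\boldsymbol S}$. Indexing the eigenvalues accordingly, we get

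$$|\tilde\omega_{\boldsymbol k}-\omega_{\boldsymbol k}|\le P^{18}\nu,\qquad\|\tilde{\boldsymbol A}-\boldsymbol A\|\le P^{20}\nu,\qquad\|\tilde{\boldsymbol A}^\dagger\|\le P^2.\tag{2.9}$$

The exact samples in step 3 are $\boldsymbol A\boldsymbol c^{(t)}$ with $c^{(t)}_{\boldsymbol k}:=\hat p_{\boldsymbol k}\,\mathrm e(\boldsymbol k\cdot\boldsymbol e_t/q)$, and $\|\boldsymbol c^{(t)}\|_2\le P^2$. It follows that

$$\|\tilde{\boldsymbol c}^{(t)}-\boldsymbol c^{(t)}\|_2\le P^2(P^{22}\nu+P\nu)\le P^{25}\nu<1/q.$$

In step 4, the correct $k_t$ thus gives a value below $2/q$. Every other choice gives a value above $2/q$, because distinct $q$-th roots of unity have distance at least $4/q$.

For the candidate version, a union bound shows that, except with probability $s^{-\beta}$, we have $|(\boldsymbol k-\boldsymbol h)\cdot\boldsymbol r|_{\mathbb T}\ge s^{-\beta-1}/(2|J|)$ for all $\boldsymbol k\in I$ and $\boldsymbol h\in J\setminus\{\boldsymbol k\}$. By (2.9), the nearest candidate is then the correct one if $C$ is large enough. ∎

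#### 2.5.3 Number of samples and arithmetic complexity

Algorithm 1 takes $(d+2)\lceil(1+\varepsilon)s\rceil$ samples, all chosen in advance. For fixed $N$, $\varepsilon$ and $\beta$, it needs $\mathcal O(\log(sB))$ correct bits per sample, independently of $d$. Apart from the sampling, it performs one singular value decomposition, one eigenvalue computation and $\mathcal O(s^3+ds^2)$ further operations. The candidate version takes $2\lceil(1+\varepsilon)s\rceil$ samples with $\mathcal O(\log(|J|B))$ bits. When it is used in a dimension increment step, $s$ and $B$ refer to the projected Fourier coefficients of that step.

## 3 Failed detection and lower bounds

We use the arithmetic Kakeya sets of Green and Ruzsa [7], whose short construction we recall. That these sets force large clusters under every dilation was shown in [1]. Below, $c$ denotes positive absolute constants.

**Lemma 3.1.** *Let $D_n$ be the product of the first $n$ odd primes, and let $m_n:=\lfloor(3/2)^{n/3}\rfloor$. There is a set $E_n\subset\{0,\dots,m_nD_n-1\}$ with $|E_n|\le D_n/m_n$ that contains an arithmetic progression of length $m_n$ with each of the differences $1,\dots,D_n$.*

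*Proof.* Take the numbers $(h^2\bmod D_n)+ih$ for $1\le h\le D_n$ and $0\le i<m_n$. Modulo an odd prime, $h^2+ih$ attains at most two thirds of the residues. For fixed $i$, we thus obtain at most $(2/3)^nD_n\le D_n/m_n^3$ residues modulo $D_n$. Each has $m_n$ representatives in the given range, and there are $m_n$ values of $i$. ∎

By the prime number theorem, $D_n/D_{n-1}=\mathcal O(n\log n)$ and $m_n\ge D_n^{c/\log\log D_n}$ for large $n$.

### 3.1 One random multiplier

Suppose that $I$ contains

$$I_0:=\big(\hat G_N^{d-1}\times\{0\}\big)\cup\big(\{\boldsymbol 0\}\times\hat G_N^1\big).$$

Then all one-dimensional projections of $I$ are full, and so are the projections onto the first $t<d$ coordinates. Assume that the earlier steps of the method in [24, Section 2.4] succeed and that its searches return the smallest admissible component. The lattice in its last step is then given by

$$\boldsymbol z=(1,q,\dots,q^{d-1})^\top,\qquad M=q^d.\tag{3.1}$$

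**Theorem 3.2.** *Fix $N\in\mathbb N$, and let $\boldsymbol z$ and $M$ be as in (3.1). For all large $d$, there is a set $I$ with $I_0\subset I\subset\hat G_N^d$ and the following property, where $s:=|I|$. For every unit $\sigma$ modulo $M$, there are $g\in\Pi_I$ and $\boldsymbol k^*\in I$ with $\hat g_{\boldsymbol k^*}=\max_{\boldsymbol k}|\hat g_{\boldsymbol k}|=1$ and*

$$|g(\ell\sigma\boldsymbol z/M)|\le\exp\big(-s^{c/\log\log s}\big),\qquad\ell=0,\dots,2Ns-1.$$

*Proof.* Take the least $n$ with $D_n\ge M$. Then $|E_n|=o(M)$ as $d\to\infty$. The map $\boldsymbol k\mapsto\boldsymbol k\cdot\boldsymbol z\bmod M$ is a bijection from $\hat G_N^d$ onto the residues. Let $I$ be the union of $I_0$ and the preimage of $E_n\bmod M$. Then $s=(1+o(1))M/q$, so $L:=2Ns$ satisfies $L/M\le1-1/(2q)$ for large $d$.

Given $\sigma$, choose $h\in\{1,\dots,M\}$ with $h\sigma\equiv1\pmod M$, and put $v:=\lfloor(m_n-1)/2\rfloor$. The progression in $E_n$ with difference $h$ yields an integer $x$ and distinct $\boldsymbol k_0,\dots,\boldsymbol k_{2v}\in I$ with $\sigma\boldsymbol k_i\cdot\boldsymbol z\equiv x+i\pmod M$. Let $\zeta:=\mathrm e(-L/(2M))$ and

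$$\hat g_{\boldsymbol k_i}:=\binom{2v}v^{-1}\binom{2v}i(-\zeta)^{i-v},\qquad i=0,\dots,2v.$$

All other coefficients are zero, and $\boldsymbol k^*:=\boldsymbol k_v$. For $0\le\ell<L$, we obtain

$$|g(\ell\sigma\boldsymbol z/M)|=\binom{2v}v^{-1}\Big|2\sin\frac{\pi(\ell-L/2)}M\Big|^{2v}\le(2v+1)\cos^{2v}\frac\pi{4q}.$$

The assertion follows from the lower bound for $m_n$ and $D_n\ge s$. ∎

Consider the polynomial $p\in\Pi_I$ all of whose coefficients equal $1$. Whatever $\sigma$ is drawn, a perturbation of size $\exp(-s^{c/\log\log s})$ turns its samples into the exact samples of $p-g$, which lacks the frequency $\boldsymbol k^*$. Knowing the sparsity does not help, since $p-g/2$ has the same support as $p$ and one of its coefficients differs by $1/2$. For $N=32$, this covers all oversampling factors up to $64$. It is an asymptotic worst-case statement and does not conflict with the tests on random supports in [24].

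### 3.2 Sharpness of Theorem 2.7

**Example 3.3.** *A power of $s$ and a positive $\varepsilon$ are necessary.* Let $I=\{\boldsymbol e_1,\dots,\boldsymbol e_s\}\subset\hat G_1^s$, so that the phases are independent and uniform. Their minimal distance exceeds $\delta\le1/s$ with probability $(1-s\delta)^{s-1}$. We choose $\delta=s^{-2}\log s$ and subtract the two closest columns. With probability tending to one,

$$\sigma_{\min}(\boldsymbol A)/\sqrt L\le2\pi L\,s^{-2}\log s.$$

Since $\|\boldsymbol A\|_2\ge\sqrt L$, the condition number is at least of order $s/\log s$ for $L=\mathcal O(s)$. For $L=s$, Tucci and Whiting [26] show that $\sigma_{\min}(\boldsymbol A)\le\exp(-c\sqrt s)$ for large $s$, with a probability that stays bounded away from zero. Hence Theorem 2.7 is false for $\varepsilon=0$. □

**Example 3.4.** *The exponent has to grow with $N$, for every generating vector.* For large $N$, take the largest $n$ with $m_nD_n\le N$. Write $m=m_n$, $D=D_n$ and $\alpha:=\log m/\log D$, and let $I:=E_n^d$. Then $|E_n|\le D^{1-\alpha}$, so $D^d\ge s^{1+\alpha}$.

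For every $\boldsymbol r\in\mathbb T^d$, the pigeonhole principle gives $\boldsymbol h\in\hat G_D^d\setminus\{\boldsymbol 0\}$ with $|\boldsymbol h\cdot\boldsymbol r|_{\mathbb T}\le D^{-d}$. By Lemma 3.1, applied in each coordinate, $I$ contains a progression $\boldsymbol k+i\boldsymbol h$, $0\le i<m$. Testing with the polynomial $\mathrm e(\boldsymbol k\cdot\boldsymbol x)\,(1-\mathrm e(\boldsymbol h\cdot\boldsymbol x))^{m-1}$ shows, for $L\le2s$,

$$\sigma_{\min}(\boldsymbol A)/\sqrt L\le(4\pi s^{-\alpha})^{m-1}.$$

Letting $d\to\infty$, we find that the exponent in Theorem 2.7 satisfies $C\ge\alpha(m-1)\ge N^{c/\log\log N}$. □

## 4 Conclusion

For frequencies in a fixed cube, the worst-case stability of Prony's method depends on how the generating vector is randomized. Multiplying the lattice vector (3.1) by a random unit can leave the Fourier matrix with a condition number of $\exp(s^{c/\log\log s})$. With independent random components, every fixed oversampling factor above one gives a polynomial condition number with high probability, for each support and in every dimension. Table 4.1 compares the regimes.

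| generating vector | number of nodes $L$ | $\log\operatorname{cond}_2\boldsymbol A$ for the worst support | source |
|---|---|---|---|
| $\sigma\boldsymbol z/M$ from (3.1), any unit $\sigma$ | $s\le L\le2Ns$ | $\ge s^{c/\log\log s}$ | Theorem 3.2 |
| uniform in $\mathbb T^d$ | $s$ | $\gtrsim\sqrt s$ | [26] |
| uniform in $\mathbb T^d$ | $\lceil(1+\varepsilon)s\rceil$ | $\Theta(\log s)$ | Theorem 2.7, Example 3.3 |
| uniform in $\mathbb T^d$ | a large multiple of $s^2$ | $\mathcal O(1)$ | [21, 20] |

Table 4.1: Conditioning for $s$ frequencies in $\hat G_N^d$, with $N$ and $\varepsilon$ fixed and $d$ arbitrary. The last three rows hold with at least constant probability.

The results are asymptotic in $s$. The exponent obtained from our proof is large and has not been made explicit, so it gives no numerical guarantee at $N=32$. Its true growth in $N$, which is at least $N^{c/\log\log N}$, remains open.
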